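# THE EXPECTED NUMBER OF FACES OF A RANDOM LINEAR PROGRAM WITH BIASED INEQUALITY DIRECTIONS

Claude

*Autonomous unpublished manuscript*

When fair coins decide the directions of the inequalities, a nonempty feasible set in $\mathbb R^n$ has on average at most $2^n$ extreme points. We find what replaces this bound for independent coins with probabilities between $p$ and $1-p$. For any number of constraints and any distribution of the coefficients, degenerate or not, the expected face numbers of a nonempty feasible set are at most those of a formal product of $\lfloor n/2\rfloor$ polygons with $1/(p(1-p))$ sides, times a segment if $n$ is odd. This is sharp. For nondegenerate programs with a common bias, whose nonempty feasible sets are bounded with probability tending to one, the possible limits of the expected face numbers form an explicit simplex of dimension $\lfloor n/2\rfloor$. We also show that adjoining the fixed constraints $x\ge0$ to the fair coin model raises the best bound from $2^n$ to $(1+\sqrt2+o(1))^n$.

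*Key words:* Random linear program, biased signs, extreme points, face numbers, degeneracy.

May and Smith (1982) and Adler and Berenguer (1981) studied constraints in general position whose directions are chosen by fair coins. Berenguer and Smith (1986) extended the resulting bound of $2^n$ expected extreme points to arbitrary coefficients. The regions of an arrangement are also dominated, on average, by the cube in their other face numbers (Varchenko (1989), Fukuda, Tamura and Tokuyama (1993)). These results all use fair coins or, for regions, equal weights. The model of Berenguer and Smith allows biased coins, but they set that case aside because the averages then depend strongly on the distribution of the coefficients.

We ask how strong this dependence can be. To our knowledge, no bound independent of the number of constraints has been given for biased coins. Theorem 1 gives the best such bound for every face number, and Theorem 2 gives the whole range of limiting values in the nondegenerate, asymptotically bounded case. Theorem 3 treats dependent coins, for the regions formed by distinct hyperplanes, with a larger constant. Theorem 4 treats fair coins together with constraints that are never reversed.

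The closest earlier work concerns levels in arrangements, since a common bias weights each region geometrically by the number of constraints it violates. Clarkson and Shor (1989) and Clarkson (1993) bounded the complexity of levels by random sampling. Mulmuley (1993) and Streltsova and Wagner (2025) studied the linear relations among the face numbers of levels. That work assumes general position, and its upper bounds on face counts grow with the number of constraints. Our Lemma 1 is a sampling identity of the Clarkson–Shor type, and a similar substitution occurs in the formulas of Streltsova and Wagner.

## 1. A model with biased inequality directions

Let $A$ be an $m\times n$ matrix with rows $a_i$, where $n\ge1$, and let $b\in\mathbb R^m$. For $s\in\{-1,1\}^m$ put
$$P(s)=\{x\in\mathbb R^n: s_i(a_ix-b_i)\ge0,\ i=1,\dots,m\}.$$
A *model* is a joint distribution of $(A,b,s)$ under which $P(s)$ is nonempty with positive probability. Except in Section 4, the $s_i$ are independent given $(A,b)$, and $p_i$ is the conditional probability that $s_i=1$.

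Let $f_k(P)$ count the $k$-dimensional faces of $P$, including $P$ itself, and put
$$\Phi(P;z)=\sum_{j=0}^n f_{n-j}(P)z^j,\qquad M(z)=E[\,\Phi(P(s);z)\mid P(s)\ne\emptyset\,].$$
We set $\Phi(\emptyset;z)=0$, and define $\Phi^\infty$ in the same way from the unbounded faces only. The coefficient of $z^n$ in $M$ is the expected number of extreme points. The symbol $\preceq$ compares polynomials coefficient by coefficient.

Throughout, $0<p\le\frac12$, $q=1-p$ and $r=\lfloor n/2\rfloor$. Put
$$\alpha=p+z,\qquad\beta=q+z,\qquad \pi=\frac{\alpha\beta}{pq}=1+\frac{z}{pq}+\frac{z^2}{pq},\qquad V_n=\pi^r(1+2z)^{n-2r}.$$
The polynomial $\Phi$ is multiplicative under products. It equals $1+Nz+Nz^2$ for an $N$-gon and $1+2z$ for a segment. Thus $V_n$ describes the product named in the abstract, although $1/(pq)$ need not be an integer. For $p=\frac12$ this product is the cube. Since $(1+2z)^2\preceq\pi$, we have $(1+2z)V_d\preceq V_{d+1}$, and hence
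$$V_d\preceq V_n,\qquad z^{n-d}V_d\preceq V_n\qquad(0\le d\le n).\tag{1}$$

Call $(A,b)$ *nondegenerate* if, at every point $x$, the rows $a_i$ with $a_ix=b_i$ are linearly independent. The faces of $P(s)$ then correspond bijectively to the sets $I$ of constraints that can be made tight together in $P(s)$. The face corresponding to $I$ has codimension $|I|$.

With biased coins, feasible sets of different dimensions cannot be bounded separately. For example, repeat each facet inequality of an $n$-polytope $Q$ many times and take all $p_i=q>\frac12$. Given that $P(s)$ has dimension $n$, it equals $Q$ with probability near one, however many extreme points $Q$ has. Lemma 4 will group the feasible sets in a different way.

## 2. A sharp bound on the expected number of faces

**Theorem 1.** *Let $(A,b)$ have an arbitrary distribution and let $p\le p_i\le q$ for all $i$. Then $M\preceq V_n$ for every $m$. In particular,*
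$$E[\,f_0(P(s))\mid P(s)\neq\emptyset\,]\le 2^{n-2r}(pq)^{-r}.$$
*For every $n$ and $p$ there are models with absolutely continuous $(A,b)$ and all $p_i=q$ for which $M$ is arbitrarily close to $V_n$.*

The proof uses five lemmas. The first replaces reversal of constraints by deletion. For $p<\frac12$ we write
$$y=\frac{\alpha}{q-p},\qquad 1+y=\frac{\beta}{q-p},\qquad y_0=\frac{p}{q-p}.\tag{2}$$

**Lemma 1.** *Fix a nondegenerate $(A,b)$ and let all $p_i=q>\frac12$. Let $R$ contain each index independently with probability $1-p/q$, and put $Q_R=\{x:a_ix\ge b_i,\ i\in R\}$. Then*
$$E\,\Phi(P(s);z)=q^m\,E\,\Phi(Q_R;y),$$
$$\Pr(P(s)\text{ is unbounded})\ge q^m\,E\,\Phi^\infty(Q_R;y_0).$$

**Proof.** A word in $\{+,-,0,*\}^m$ describes the set on which each $a_ix-b_i$ is respectively nonnegative, nonpositive, zero or unrestricted. Let $\chi$ be $1$ if this set is nonempty and $0$ otherwise. A nonempty convex set meets at least one closed side of a hyperplane, and it meets both exactly when it meets the hyperplane. So, when one letter varies and the others are fixed,
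$$\chi(+)+\chi(-)=\chi(*)+\chi(0).$$
Therefore
$$q\chi(+)+p\chi(-)+z\chi(0)=(q-p)\chi(+)+p\chi(*)+(p+z)\chi(0).\tag{3}$$

By nondegeneracy, $E\Phi(P(s);z)$ is the sum of $\chi$ over words in $+,-,0$, with multiplicative letter weights $q,p,z$. Likewise $q^mE\Phi(Q_R;y)$ is the sum over words in $+,*,0$, with weights $q-p$, $p$ and $(q-p)y=p+z$. Applying (3) in each position in turn proves the identity.

Now let $\chi^\infty$ indicate that the set is unbounded. If a convex set is unbounded, so is one of its two halves. If its hyperplane section is unbounded, so are both halves. Hence (3) holds for $\chi^\infty$ with $\ge$ in place of $=$. At $z=0$ all the weights are nonnegative, and the same argument gives the inequality. $\square$

The next lemma adapts the counting argument of McMullen (1970) to unbounded sets.

**Lemma 2.** *If $Q\subseteq\mathbb R^n$ is given by a nondegenerate system, then $\Phi(Q;y)$ is a nonnegative combination of the polynomials*
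$$y^j(1+y)^{d-j}+y^{d-j}(1+y)^j,\qquad 0\le 2j\le d\le n.$$

**Proof.** Let $Q$ be nonempty. Factoring out its lineality space preserves codimensions, so we may assume that $Q\subseteq\mathbb R^d$ contains no line. We use induction on $d$, the case $d=0$ being clear. Choose a linear function $c$ that is nonconstant on every edge and has compact sublevel sets in $Q$.

Suppose $j(v)$ of the $d$ edges at a vertex $v$ descend. The faces with minimum at $v$ contribute $y^{j(v)}(1+y)^{d-j(v)}$ to $\Phi$. Those with maximum at $v$ contribute $y^{d-j(v)}(1+y)^{j(v)}$. Every face has a minimum, and exactly the bounded faces have a maximum. Thus
$$2\Phi(Q;y)=\sum_v\left[y^{j(v)}(1+y)^{d-j(v)}+y^{d-j(v)}(1+y)^{j(v)}\right]+\Phi^\infty(Q;y).$$
If $Q$ is unbounded and $L$ is large, $Q\cap\{cx=L\}$ is a simple $(d-1)$-polytope. Its polynomial $\Phi$, computed within that hyperplane, is $\Phi^\infty(Q;y)$, and induction applies. $\square$

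**Lemma 3.** *Put $C_e=(\alpha^e+\beta^e)/(p^e+q^e)$. The polynomials $\pi^jC_{d-2j}$, $j=0,\dots,\lfloor d/2\rfloor$, increase in the order $\preceq$, and the last is $V_d$.*

**Proof.** We have $C_0=1$ and $C_1=1+2z$, which gives the last assertion. We show by induction that, for $e\ge2$,
$$C_e\preceq(1+2z)C_{e-1}\preceq\pi C_{e-2}.$$
The second inequality follows from $C_{e-1}\preceq(1+2z)C_{e-2}$ and $(1+2z)^2\preceq\pi$. The identity
$$(\alpha+\beta)(\alpha^{e-1}+\beta^{e-1})=(\alpha^e+\beta^e)+\alpha\beta(\alpha^{e-2}+\beta^{e-2})$$
shows that the middle polynomial is a convex combination of the outer two, with positive weights. The first inequality therefore follows from the second. $\square$

We now turn to degeneracy. Perturbing $b$ can make feasible sets empty. We recover them as least squares solutions.

**Lemma 4.** *For any $(A,b)$, the vectors $s$ with $P(s)\neq\emptyset$ can be partitioned into classes as follows. To each class belong an index set $J$, signs $\sigma\in\{-1,1\}^J$, an affine subspace $X$ and numbers $b'_i$ such that:*

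*(a) the class consists of all $s$ with $s_J=\sigma$ for which*
$$P'(s)=\{x\in X:s_i(a_ix-b_i')\ge0,\ i\notin J\}$$
*is nonempty;*

*(b) the functions $a_ix-b'_i$, $i\notin J$, form a nondegenerate system on $X$;*

*(c) $f_k(P(s))\le f_k(P'(s))$ for every $k$ and every $s$ in the class.*

**Proof.** Take $b'$ near $b$. For given $s$, define the *violation* at $x$ to be the vector whose $i$th entry is $a_ix-b_i'$ if $s_i(a_ix-b'_i)<0$, and zero otherwise. There is a unique shortest violation $\rho(s)$, namely the shortest vector of the polyhedron
$$\{Ax-b'-u: x\in\mathbb R^n,\ s_iu_i\ge0\text{ for all }i\}.$$
The squared length of the violation is a convex differentiable function of $x$. So a violation $\rho$ equals $\rho(s)$ if and only if
$$\textstyle\sum_i\rho_ia_i=0.\tag{4}$$
The length $|\rho(s)|$ is a 1-Lipschitz function of $b'$. At $b'=b$ it vanishes exactly when $P(s)\ne\emptyset$. Hence, for $b'$ close enough to $b$, we have $P(s)\ne\emptyset$ if and only if $|\rho(s)|\le|b'-b|$. The feasible $s$ thus form a union of fibres of the map $s\mapsto\rho(s)$. These fibres are our classes.

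(a) For the class with value $\rho$, put
$$J=\{i:\rho_i\ne0\},\qquad\sigma_i=-\operatorname{sign}\rho_i,\qquad X=\{x:a_ix-b'_i=\rho_i,\ i\in J\}.$$
By (4), $\rho(s)=\rho$ exactly when some point has violation $\rho$ for $s$. This is the condition in (a).

(b) By (4), $X$ is the set of least squares solutions of $A_Jx=b'_J$. Thus $X=A_J^+b'_J+\ker A_J$, where $A_J^+$ is the pseudoinverse. For each set $I$ disjoint from $J$ whose rows are dependent on $\ker A_J$, fix a nonzero dependence $\lambda$. If all constraints of $I$ are tight at a point of $X$, then
$$\textstyle\sum_{i\in I}\lambda_i(a_iA_J^+b'_J-b'_i)=0.$$
This is a nontrivial linear equation in $b'$. There are finitely many pairs $(J,I)$, so we can choose $b'$ to satisfy none of these equations.

(c) Put $b''=b'+\rho$, so that $|b''-b|\le2|b'-b|$. By (4), the function $\sum_{i\in J}|\rho_i|s_i(a_ix-b''_i)$ is constant, and it vanishes on $X$. Hence
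$$P'(s)=\{x\in\mathbb R^n:s_i(a_ix-b_i'')\ge0,\ i=1,\dots,m\}.$$
The right hand sides for which a given system of linear equations and weak inequalities is solvable form a closed set. So, for $b'$ close enough to $b$, any constraints that are tight together somewhere in $P'(s)$ are also tight together somewhere in $P(s)$.

It follows that each normal cone of $P'(s)$ lies in a normal cone of $P(s)$. Both inner normal fans cover the cone generated by the $s_ia_i$, so the first fan subdivides the second. Every $(n-k)$-dimensional cone of the coarser fan contains such a cone of the finer fan, and distinct cones contain distinct ones. This proves (c). $\square$

**Lemma 5.** *Let $Q$ be a simple $n$-polytope and let all $p_i=q>\frac12$. For large $m$ there is a nonempty open set of nondegenerate pairs $(A,b)$, with $A$ of rank $n$, such that uniformly on these sets*
$$q^{-m}E\,\Phi(P(s);z)\to\Phi(Q;y)\qquad(m\to\infty).$$

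**Proof.** Let $Q$ have $N$ facets. Divide the constraints into $N$ nearly equal groups, each consisting of distinct small translates of one facet inequality. Whenever $R$ meets every group, $Q_R$ is a polytope combinatorially equivalent to $Q$. This remains true in a neighbourhood of $(A,b)$. Take the pairs in that neighbourhood for which no minor of $(A,b)$ vanishes.

The probability that $R$ misses a group is at most $N(p/q)^{\lfloor m/N\rfloor}$, while $Q_R$ never has more than $(m+1)^n$ faces. The claim follows from Lemma 1. $\square$

**Proof of Theorem 1.** It suffices to prove, for fixed $(A,b)$, that
$$E\,\Phi(P(s);z)\preceq V_n\Pr(P(s)\ne\emptyset),\tag{5}$$
and then to integrate. By continuity we may assume $p<\frac12$.

First let $(A,b)$ be nondegenerate. Both sides of (5) are affine in each $p_i$, so we may take $p_i\in\{p,q\}$. After negating some rows of $(A,b)$, all $p_i=q$. By Lemmas 1 and 2 and by (2), the left side is a nonnegative combination of polynomials $\pi^jC_{d-2j}$ with $d\le n$. Each has constant term $1$, so the weights sum to the constant term of the left side, which is $\Pr(P(s)\ne\emptyset)$. Lemma 3 and (1) now give (5).

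For general $(A,b)$, consider a class of Lemma 4 and put $d=\dim X$. The signs outside $J$ are independent of those in $J$. By the nondegenerate case on $X$, the contribution of the class to the left side of (5) is coefficientwise at most
$$\Pr(s_J=\sigma)\,z^{n-d}V_d\,\Pr(P'(s)\ne\emptyset)\preceq V_n\Pr(s\text{ lies in the class}).$$
Summing over the classes proves (5).

For sharpness with $p<\frac12$, apply Lemma 5 to a product $Q$ of $r$ polygons with $N$ sides, times a segment if $n$ is odd. Then $M$ tends to $\Phi(Q;y)/\Phi(Q;y_0)$, where
$$\Phi(Q;y)=(1+Ny(1+y))^r(1+2y)^{n-2r}.$$
By (2), this ratio tends to $V_n$ as $N\to\infty$. For $p=\frac12$ and hyperplanes in general position, (3) gives $E\Phi(P(s);z)=2^{-m}\sum_{k\le n}\binom mk(1+2z)^k$. This recovers the known limit $M\to(1+2z)^n$. $\square$

## 3. The range of the expected face numbers

For $p<\frac12$ and $i=0,\dots,r$, define
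$$W_i=\pi^i\,\frac{\beta^{n+1-2i}-\alpha^{n+1-2i}}{q^{n+1-2i}-p^{n+1-2i}}.$$

**Theorem 2.** *Fix $n$ and $p<\frac12$. Consider sequences of models, with any numbers of constraints, in which $(A,b)$ is almost surely nondegenerate, all $p_i=q$, and*
$$\varepsilon=\Pr(P(s)\text{ is unbounded}\mid P(s)\ne\emptyset)\to0.$$
*A polynomial is the limit of $M$ along such a sequence if and only if it is a convex combination of $W_0,\dots,W_r$. These polynomials are linearly independent, and $W_0\preceq\dots\preceq W_r=V_n$. In particular, the limits of the expected number of extreme points fill exactly the interval*
$$\left[\frac{(n+1)(q-p)}{q^{n+1}-p^{n+1}},\ \frac{2^{n-2r}}{(pq)^r}\right].$$

In the plane the interval is $[3/(1-pq),\,1/(pq)]$. As $p\to\frac12$, every $W_i$ tends to $(1+2z)^n$, so the simplex shrinks to the face numbers of the cube.

We need the Dehn–Sommerville equations and the generalized lower bound inequalities.

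**Lemma 6** (Stanley (1980)). *For a simple $n$-polytope $Q$, write $\Phi(Q;y)=\sum_{j=0}^nh_jy^j(1+y)^{n-j}$. Then $h_j=h_{n-j}$ and $1=h_0\le h_1\le\dots\le h_r$.*

**Proof of Theorem 2.** The polynomial $W_i$ has constant term $1$ and is a positive multiple of $\sum_{j=i}^{n-i}\alpha^j\beta^{n-j}$. It vanishes to order exactly $i$ at $z=-p$, which gives linear independence. It is also a weighted mean of the polynomials $\pi^jC_{n-2j}$, $i\le j\le r$, with relative weights that do not depend on $i$. The ordering therefore follows from Lemma 3.

*Necessity.* Put $Z=\Pr(P(s)\ne\emptyset)$ and let $U$ be the number of unbounded faces of $Q_R$. Integrating Lemma 1 over $(A,b)$ gives
$$M=q^mZ^{-1}E\,\Phi(Q_R;y),\qquad q^mZ^{-1}E\,U\le\varepsilon\max(1,y_0^{-n}).$$
If $Q_R$ contains a line, replace it by the empty set. If it is unbounded and contains no line, replace it by the simple polytope $Q_R\cap\{cx\le L\}$, with $c$ and $L$ as in Lemma 2. In either case each face number changes by at most $U$.

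Thus $M$ is within $O(\varepsilon)$ of a nonnegative combination of polynomials $\Phi(Q;y)$ of simple $n$-polytopes. The implied constant depends only on $n$ and $p$. By Lemma 6 and (2), each such polynomial is a nonnegative combination of the $W_i$. So every limit of $M$ lies in the closed cone generated by the $W_i$. Its constant term is $1$, so it is a convex combination.

*Sufficiency.* Let $Q_i$ be the product of $i$ polygons with $N$ sides and a simplex of dimension $n-2i$. Then
$$\Phi(Q_i;y)=(1+Ny(1+y))^i\left((1+y)^{n+1-2i}-y^{n+1-2i}\right),$$
so $\Phi(Q_i;y)/\Phi(Q_i;y_0)\to W_i$ as $N\to\infty$.

Given convex weights $\lambda_i$, choose $i$ with probability proportional to $\lambda_i/\Phi(Q_i;y_0)$. Then draw $(A,b)$ from the open set that Lemma 5 provides for $Q_i$. If $N\to\infty$ and $m$ grows fast enough, $M\to\sum\lambda_iW_i$.

It remains to check that $\varepsilon\to0$. Since $A$ has rank $n$, no $P(s)$ contains a line. By Euler's relation, $\sum(-1)^kf_k(P(s))$ is then $1$ for nonempty bounded $P(s)$ and $0$ for unbounded $P(s)$. Hence $1-\varepsilon=(-1)^nM(-1)$. This tends to $1$, because $(-1)^nW_i(-1)=1$ for each $i$. $\square$

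## 4. Dependent inequality directions

Now fix distinct hyperplanes, not necessarily in general position, and consider the closed $n$-dimensional regions that they form.

**Theorem 3.** *Let $w$ be a probability distribution on the regions such that $w(C)\le(q/p)w(C')$ whenever $C$ and $C'$ share a facet. Then*
$$E_wf_{n-j}\le\frac{(n/p)^j}{j!}\quad(0\le j\le n),\qquad E_wf_0\le\frac{2(n/p)^r}{r!}.$$

The hypothesis holds for the law of $P(s)$ given $\dim P(s)=n$, provided each sign, given all the others, equals $1$ with probability in $[p,q]$. The examples in Theorem 1 show that the exponent of $p$ in the bound on $E_wf_0$ is best possible.

**Lemma 7** (Haussler, Littlestone and Warmuth (1994)). *Let $S\subseteq\{-1,1\}^m$, and suppose no $n+1$ coordinates take all $2^{n+1}$ patterns on $S$. Join two members of $S$ if they differ in exactly one coordinate. This graph can be oriented with every outdegree at most $n$.*

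For polytopes the next lemma follows from Hinman (2023). We include a proof that covers unbounded sets, charging vertices to faces as in Seidel (1995).

**Lemma 8.** *Every $n$-dimensional polyhedron $C\subseteq\mathbb R^n$ satisfies $f_0(C)\le2f_{n-r}(C)$.*

**Proof.** Choose a linear function $c$ with distinct values at the vertices. The inner normal cone $K$ at a vertex $v$ is $n$-dimensional and contains no line. Hence $K\cap(K+c)$ is nonempty and has a vertex $u$. The smallest faces of $K$ containing $u$ and $u-c$ have linear spans that meet only in $0$. One of them therefore has dimension at most $r$.

Consequently $u$ or $u-c$ is constant on some face through $v$ of codimension at most $r$, and hence on one of codimension exactly $r$. Both $u$ and $u-c$ are minimized over $C$ at $v$. So $v$ maximizes or minimizes $c$ on that face. Each face is charged by at most two vertices in this way. $\square$

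**Proof of Theorem 3.** Any $n+1$ hyperplanes form fewer than $2^{n+1}$ regions. Since the hyperplanes are distinct, regions sharing a facet differ in exactly one sign. By Lemma 7, we can therefore make one of the two regions at each facet its *owner*, so that no region owns more than $n$ facets.

Let $G$ be a face of codimension $j$ of a region $C_0$. For $i=1,\dots,j$, choose a facet $F_i\supseteq G$ of $C_{i-1}$ whose normal is independent of those of $F_1,\dots,F_{i-1}$. Let $C_i$ be the owner of $F_i$. Then $G$ is also a face of $C_i$. The normals of the facets of $C_{i-1}$ containing $G$ span a space of dimension $j$, so step $i$ offers at least $j-i+1$ choices.

We obtain at least $j!$ sequences $(C_0,F_1,C_1,\dots,F_j,C_j)$. Each determines $G$, as the intersection of $C_0$ with the hyperplanes of the $F_i$.

Now read the sequences backwards. Given $C_i$, there are at most $n$ choices of $F_i$. For each choice, the two candidates for $C_{i-1}$ have total weight at most $(1+q/p)w(C_i)=w(C_i)/p$. Summing $w(C_0)$ over all sequences gives
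$$j!\,E_wf_{n-j}\le(n/p)^j.$$
The bound on $E_wf_0$ follows from Lemma 8. $\square$

## 5. Constraints that are never reversed

We return to independent signs. Let $\mu(d,t)$ be the largest number of extreme points of a polyhedron in $\mathbb R^d$ defined by at most $t$ inequalities.

**Theorem 4.** *Let $t$ constraints have $p_i=1$ and let all others have $p_i=\frac12$. Over all $m$ and all distributions of $(A,b)$,*
$$\sup E[\,f_0(P(s))\mid P(s)\ne\emptyset\,]=\max_{0\le k\le n}2^k\mu(n-k,t).$$
*For $t=n$ the supremum is unchanged if the fixed constraints are required to be $x\ge0$, and it equals $(1+\sqrt2+o(1))^n$.*

**Proof.** First let $(A,b)$ be nondegenerate, and let $K$ be the set defined by the fixed constraints. Applying (3) with $p=q=\frac12$ to each of the other constraints gives
$$E\,\Phi(P(s);z)=2^{t-m}\sum_I(1+2z)^{|I|}\,\Phi(K\cap X_I;z).\tag{6}$$
Here $I$ runs over sets of reversible constraints, $X_I$ is the intersection of their hyperplanes, and $\Phi(K\cap X_I;z)$ is computed within $X_I$. Each nonzero term of the sum has constant coefficient $1$, and its coefficient of $z^n$ is at most $2^{|I|}\mu(n-|I|,t)$. This gives the upper bound. The bound is nondecreasing in $n$ and $t$, so Lemma 4 extends it to all $(A,b)$, as in Theorem 1.

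To approach the bound, take the product of an extremal polyhedron in $\mathbb R^{n-k}$ with a random cell of a large rectangular grid in $\mathbb R^k$.

Now let $t=n$. We have $\mu(n,n)=1$. For $d<n$, the upper bound theorem of McMullen (1970) gives
$$\mu(d,n)=\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1},$$
attained by a simple polytope. Unbounded polyhedra do no better. Indeed, if there are at least two vertices, the homogenized inequalities define a cone over a polytope, and each vertex gives an extreme ray of that cone.

For $k\ge1$, slack coordinates (padded with ones if necessary) realize the extremal simple $(n-k)$-polytope as $X\cap\{x\ge0\}$, with $X$ an affine subspace of $\mathbb R^n$. Write $X$ as an intersection of $k$ hyperplanes, and take $N$ small generic translates of each as the reversible constraints. In (6), $N^k$ terms come from combinatorial copies of this polytope, and only $O(N^{k-1})$ other terms are nonzero. The expectation thus tends to $2^k\mu(n-k,n)$.

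Finally put $T_j=2^{n-2j}\binom{n-j}{j}$. The number $2^{n-d}\mu(d,n)$ lies between $T_j$ and $2T_j$ for $d=2j$, and is at most $T_j$ for $d=2j+1$. The maximum therefore lies between $S_n/(n+1)$ and $2S_n$, where $S_n=\sum_jT_j$. The recurrence $S_n=2S_{n-1}+S_{n-2}$ gives the growth rate $1+\sqrt2$. $\square$

## 6. Concluding remarks

For $p=\frac12-\delta$, the bound on extreme points in Theorem 1 is $2^n(1-4\delta^2)^{-r}$. A distribution free bound of order $2^n$ thus survives exactly when $\delta=O(n^{-1/2})$. At the other extreme, apply Theorem 1 to the $m$ facet inequalities of a polytope $Q$. It gives $q^mf_0(Q)\le2(pq)^{-r}$, and $p=1/m$ yields $f_0(Q)=O(m^{\lfloor n/2\rfloor})$ for fixed $n$. The same inequality therefore contains both the bound of Berenguer and Smith and the order of McMullen's worst case bound.

We have not determined the best constant in Theorem 3, nor the range of $M$ when degeneracy is allowed in Theorem 2.

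## References

[1] I. Adler and S.E. Berenguer, "Random linear programs", Operations Research Center Report 81-4, University of California (Berkeley, CA, 1981).

[2] S.E. Berenguer and R.L. Smith, "The expected number of extreme points of a random linear program", *Mathematical Programming* 35 (1986) 129–134.

[3] K.L. Clarkson, "A bound on local minima of arrangements that implies the upper bound theorem", *Discrete & Computational Geometry* 10 (1993) 427–433.

[4] K.L. Clarkson and P.W. Shor, "Applications of random sampling in computational geometry, II", *Discrete & Computational Geometry* 4 (1989) 387–421.

[5] K. Fukuda, A. Tamura and T. Tokuyama, "A theorem on the average number of subfaces in arrangements and oriented matroids", *Geometriae Dedicata* 47 (1993) 129–142.

[6] D. Haussler, N. Littlestone and M.K. Warmuth, "Predicting {0,1}-functions on randomly drawn points", *Information and Computation* 115 (1994) 248–292.

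[7] J. Hinman, "A positive answer to Bárány's question on face numbers of polytopes", *Combinatorica* 43 (2023); arXiv:2204.02568.

[8] J.H. May and R.L. Smith, "Random polytopes: Their definition, generation, and aggregate properties", *Mathematical Programming* 24 (1982) 39–54.

[9] P. McMullen, "The maximum numbers of faces of a convex polytope", *Mathematika* 17 (1970) 179–184.

[10] K. Mulmuley, "Dehn–Sommerville relations, upper bound theorem, and levels in arrangements", *Proceedings of the Ninth Annual Symposium on Computational Geometry* (1993) 240–246.

[11] R. Seidel, "The upper bound theorem for polytopes: An easy proof of its asymptotic version", *Computational Geometry* 5 (1995) 115–116.

[12] R.P. Stanley, "The number of faces of a simplicial convex polytope", *Advances in Mathematics* 35 (1980) 236–238.

[13] E. Streltsova and U. Wagner, "Linear relations between face numbers of levels in arrangements", arXiv:2504.07752 (2025).

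[14] A.N. Varchenko, "On the numbers of faces of a configuration of hyperplanes", *Soviet Mathematics Doklady* 38 (1989) 291–295.
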